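\documentclass[11pt]{article}
\usepackage[letterpaper,text={6.6in,9.3in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Reaching Byzantine Agreement Beyond $n/3$\\ with Private Random IDs from a Limited Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the size of the $id$ space affects the number of Byzantine agents that a network can tolerate.
Consider a complete synchronous network of known size $n$, with public addresses,
in which each agent also privately holds one $id$.
The $id$s are distinct and are drawn uniformly from a space of size $L$.
We show that this alone overcomes the classical bound of $n/3$ faults.
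A polynomial-time algorithm reaches agreement on one bit despite $\frac n3+\Omega(\frac{n^2}{L})$ faults,
with error $O(e^{-cn^2/L})$ for a constant $c>0$.
It uses no signatures, and the adversary may be computationally unbounded, corrupt adaptively, and read every message.
Both the number of additional faults and the exponent of the error are optimal up to constant factors.
In particular, in this model a third of the agents can be tolerated with vanishing error if and only if $L=o(n^2)$,
and a constant fraction above a third can be tolerated when $L=O(n)$.
\end{abstract}

\section{Introduction}
\label{section_intro}

A basic fact of distributed computing is that, without signatures or other setup,
Byzantine Agreement among $n$ agents requires fewer than $n/3$ faults \cite{PSL}.
The standard proof \cite{FLM} is a \emph{duplication} attack.
The faulty agents simulate additional copies of the agents in the network,
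and the honest agents cannot tell which copies are real.

Duplication is also central to the study of rational agents, who cheat only when cheating pays \cite{ARS}.
Bank, Sulamy and Waserman \cite{BSW} observed that it is risky when agents hold private $id$s from a space of limited size $L$:
an $id$ invented for a duplicate may already be taken.
In their model a collision makes the algorithm fail, and the threat of failure deters the cheater.

This paper asks whether a limited $id$ space gives any protection against cheaters who \emph{want} the algorithm to fail.
There are reasons to expect that it does not.
A collision does not show which of the two agents is lying, and faulty agents can stage collisions.
A coalition of $n/3$ agents owns $n/3$ genuine $id$s that it can use at no risk.
An honest agent owns just one, and can reveal it only once.

Nevertheless, the $n/3$ bound can be exceeded, and we determine by how much.
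We work in the usual network of Byzantine Agreement, which is complete and synchronous,
with known $n$ and public addresses.
To it we add the $id$s of \cite{BSW}, which are distinct, uniformly random, and initially known only to their holders.
The agents agree once, on one bit. We prove the following:

\begin{itemize}
\item An algorithm that tolerates $\frac n3+10^{-5}\frac{n^2}{L}$ Byzantine agents,
with error exponentially small in $n^2/L$ (Theorem~\ref{thm_main}).
It runs in polynomial time and needs neither private channels nor computational assumptions.
We have not optimized the constant.

\item A bound of the same order on the additional faults:
every algorithm has error at least $\frac1{12}$ against $\lceil\frac n3\rceil+2\lfloor\frac{n^2}{L}\rfloor$ faults
(Theorem~\ref{thm_bounds}).
For $L>n^2$ this is the classical threshold.

\item A matching bound on the exponent of the error:
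against $n/3$ or more faults, every algorithm has error at least $\frac13e^{-3n^2/L}$ (Theorem~\ref{thm_bounds}).

\item A separation from signatures, which allow any minority to be faulty:
even when $L=n$, no constant fraction above $\frac7{15}$ can be tolerated for all large $n$ (Theorem~\ref{thm_perm}).
\end{itemize}

\subsection{Related Work}

Distributed algorithms for rational agents were developed in \cite{ADH,AGLS},
under the \emph{Solution Preference} assumption that no agent prefers a failed execution.
Duplication, or the Sybil attack \cite{Douceur}, was studied in this setting in \cite{ARS} with unlimited $id$s,
and in \cite{BSW} with limited $id$s and a single cheater.
We take the idea of charging a duplicate for its $id$ from \cite{BSW}, but assume nothing about preferences.

The $n/3$ bound \cite{PSL,FLM} also holds for randomized algorithms with small error \cite{GY}.
It can be overcome with signatures \cite{PSL},
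with pseudo-signatures prepared over a temporary broadcast channel \cite{PW},
or with broadcast channels among triples of agents \cite{FM}.
In \cite{JMS}, the authors use such channels to obtain thresholds between $n/3$ and $n/2$.
Agreement with homonyms \cite{homonyms} also concerns a limited supply of identifiers,
but there they are authenticated names that several agents may share, and a short supply makes agreement harder.

The closest work obtains broadcast from correlated randomness.
In \cite{FGM,FGMR}, three agents hold many independent random permutations of three values,
and a forged claim about another agent's values is exposed by collisions.
The correlations whose repeated samples give broadcast among three agents were studied in \cite{FWW} and characterized in \cite{NPSW}.
Our audit (Section~\ref{section_audit}) borrows the collision test,
together with Lamport's idea of endorsing a bit by revealing the secrets assigned to it \cite{Lamport}.
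The difference is that we have a \emph{single} sample for the whole network,
in which any two agents share only $O(1/L)$ bits of information.
Only large groups can run the test, and the adversary chooses which groups matter and when.
Our main new tool is a deterministic procedure that confines its attack to one vote at a known time.
We know of no earlier result on the resilience of agreement with one private $id$ per agent.

We also use rotating kings \cite{BGP}, records of disputes \cite{BH},
and quorums that differ between agents \cite{DDFN}.

\section{Model}
\label{section_model}

There are $n\ge3$ agents with public addresses $1,\dots,n$.
They communicate in synchronous rounds, and every two are connected by an authenticated channel.
Each agent also holds an $id$ in $\{1,\dots,L\}$, where $L\ge n$.
The assignment of $id$s is a uniformly random injection, and initially each agent knows only its own.
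The numbers $n$ and $L$ and the fault bound $f$ are known to all. Throughout, we write
$$\lambda=\frac{n^2}{L}.$$
A message sent to all agents is also sent to oneself.
A missing or malformed message is replaced by a default value.

\subsection{Adversary}

A computationally unbounded adversary may corrupt up to $f$ agents, at times of its choice.
It learns the state of each corrupted agent and controls it from then on.
It reads all messages, including those of the current round, before choosing its own.
It has no other access to the $id$s and coins of uncorrupted agents.
An agent is \emph{honest} if it is never corrupted, and \emph{faulty} otherwise.
We denote these two sets by $H$ and $F$.

Our impossibility results hold even with private channels,
and for an adversary that chooses $F$ in advance, at random and independently of the $id$s.

\subsection{Byzantine Agreement}

Each agent has an input bit, fixed before the $id$s are drawn.

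\begin{definition}[Byzantine Agreement]
An execution is \emph{successful} if all honest agents output the same bit,
and this bit equals their input whenever they all have the same input.
The \emph{error} of an algorithm against $f$ faults is the supremum, over inputs and adversaries,
of the probability of an unsuccessful execution.
\end{definition}

\subsection{Tail Bounds}

If $X$ is binomial or hypergeometric with $k$ draws and mean $\mu$, then \cite{Hoeffding}:
\begin{equation}
\label{eq_tail}
\Pr[|X-\mu|\ge x]\le 2e^{-2x^2/k},
\qquad
\Pr[X\le \mu/2]\le e^{-\mu/8}.
\end{equation}

\section{Solution Basis}
\label{section_basis}

\begin{theorem}
\label{thm_main}
There are absolute constants $K,c>0$ such that, for all $L\ge n$ and $f\le \frac n3+10^{-5}\lambda$,
Byzantine Agreement can be solved in the model of Section~\ref{section_model} against $f$ faults with error at most $Ke^{-c\lambda}$.
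The algorithm takes $O(n)$ rounds and time polynomial in $n$ and $\log L$.
\end{theorem}

By the choice of $K$, we may assume that $\lambda$, and hence $n$, exceeds any fixed constant. Set
$$m=\frac{\lambda}{15000},\qquad\text{so that}\qquad m\le\frac{n}{15000}\quad\text{and}\quad f\le\frac n3+\frac m6 .$$

The algorithm has three stages.
\begin{enumerate}
\item \emph{Polarization} (Section~\ref{section_polar}) is deterministic and does not use the $id$s.
Each agent repeatedly updates a bit, called its \emph{value}, which is initially its input.
The stage ends with a \emph{final vote}, in which every agent announces its value.
Denote by $N_p(b)$ the set of agents from which $p$ receives $b$ in the final vote.

\item In the \emph{Audit} (Section~\ref{section_audit}) the agents reveal their $id$s.
As a result an agent may \emph{reject} a bit $b$, which means it concludes that more than $m$ honest agents voted $1-b$.

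\item \emph{Decision} (Section~\ref{sub_decide}) is a king algorithm whose quorums use the evidence from the first two stages.
\end{enumerate}

We will see that Decision can be defeated only if the network falls into three nearly equal parts, two honest and one faulty.
Polarization then forces the faulty part either to let the honest agents agree,
or to side with each honest part against the other in the final vote.
The Audit detects the latter.
Here we state these guarantees and derive the theorem from them.

\subsection{Disputes}
\label{sub_disputes}

All communication during Polarization consists of \emph{announcements}.
An agent announces a message by sending it to all agents.
In the next round, every agent \emph{reports} to all agents what it received.

Each agent $p$ builds a \emph{dispute graph} $G_p$ on the agents.
It joins $i\neq j$ if some report of $j$ about $i$ differs from what $p$ received from $i$.
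It joins $j$ to all other agents if $j$ misreports in this way its own announcement,
or if $j$ announces a new value other than the one that the update rule gives on $j$'s own reports.
The graph is not changed after Polarization.
If $p$ is honest, then every edge of $G_p$ has a faulty endpoint.

\begin{definition}[Frame]
A \emph{frame} for honest agents $p,q$ consists of disjoint sets $A,B\subseteq H$ and $C\subseteq F$,
each of size at least $\frac n3-m$, such that:
\begin{enumerate}
\item The set $J$ of all other agents has size at most $m$.
\item $A\cup C$ is an independent set in $G_p$, and $B\cup C$ is an independent set in $G_q$.
\end{enumerate}
\end{definition}

Let $\nu_p(S)$ be the size of a maximum matching of $G_p$ inside $S$.
Call $S$ \emph{plausible} for $p$ if
$$|S|-\nu_p(S)\ge n-f .$$

\begin{lemma}
\label{lem_frame}
Let $p,q$ be honest. Every superset of $H$ is plausible for $p$.
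If $S_p$ is plausible for $p$, $S_q$ is plausible for $q$, and $S_p\cap S_q\cap H=\varnothing$,
then there is a frame for $p,q$ with $A\cup C\subseteq S_p$ and $B\cup C\subseteq S_q$.
\end{lemma}

\begin{proof}
The first statement holds because $\nu_p(S)\le|S\cap F|$.

For the second, let $s=3f-n\le m/2$.
The two sets meet only in $F$, so $|S_p|+|S_q|\le n+f$,
and plausibility gives $\nu_p(S_p)+\nu_q(S_q)\le s$.
Delete the endpoints of a maximum matching from each set.
This leaves independent sets $I_p$ of $G_p$ and $I_q$ of $G_q$ with
$$|I_p|,|I_q|\ge n-f-s,\qquad |I_p|+|I_q|\ge 2(n-f)-s .$$
Take $A=I_p\cap H$, $B=I_q\cap H$ and $C=I_p\cap I_q$.
Each has size at least $n-2f-s=\frac n3-\frac{5s}{3}\ge\frac n3-m$.
No agent lies in all of $I_p,I_q,H$, and a member of $J$ lies in at most one. Hence
$$2n-|J|\ge|I_p|+|I_q|+|H|\ge3(n-f)-s=2n-2s,$$
so $|J|\le m$.
\end{proof}

\subsection{Guarantees of the First Two Stages}

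\begin{lemma}[Polarization]
\label{lem_polar}
In every execution:
\begin{enumerate}
\item If all honest agents have the same input, they all announce it in the final vote.
\item If the final votes of the honest agents are not all equal, and $A,B,C$ is a frame for $p,q$,
then $A\cup C\subseteq N_p(b)$ and $B\cup C\subseteq N_q(1-b)$ for some bit $b$.
\end{enumerate}
\end{lemma}

Let $P_b$ be the set of agents that are uncorrupted at the end of Polarization and whose final vote is $b$.

\begin{definition}[Split Vote]
\label{def_split}
The final vote is \emph{split} if there are sets $A\subseteq P_0$, $B\subseteq P_1$ and $C$, each of size at least $\frac n3-m$,
such that $C\subseteq N_a(0)$ for all $a\in A$ and $C\subseteq N_j(1)$ for all $j\in B$.
\end{definition}

\begin{lemma}[Audit]
\label{lem_audit}
For some absolute constants $K,c>0$, both of the following hold with probability at least $1-Ke^{-c\lambda}$:
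\begin{enumerate}
\item If an honest agent rejects $b$, then more than $m$ honest agents voted $1-b$.
\item If the final vote is split, there is a bit $b$ that is rejected by every honest $p$ with $|N_p(b)|\le\frac{2n}3+m$.
\end{enumerate}
\end{lemma}

\subsection{Decision}
\label{sub_decide}

A set $S$ is a \emph{quorum} of $p$ if it is plausible for $p$, and $|S\cap N_p(1-b)|>m$ for every bit $b$ that $p$ rejects.
A quorum has at least $n-f>n/2$ members.
Each agent starts with its final vote as its value. For $k=1,\dots,n$, the agents run three rounds with agent $k$ as king:
\begin{enumerate}
\item Each agent sends its value to all. It \emph{supports} $b$ if the agents that sent it $b$ form a quorum.
\item Each agent sends to all the bit it supports, or $\bot$ if there is none.
It is \emph{firm} on $b$ if the agents that now sent it $b$ form a quorum.
\item The king sends $0$ to all if the agents that did not send it $1$ in round 2 form a quorum, and sends $1$ otherwise.
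An agent that is firm on $b$ takes the value $b$. Every other agent takes the king's bit.
\end{enumerate}
Finally, each agent outputs its value.

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Assume both conclusions of Lemma~\ref{lem_audit}.
By the first of them and Lemma~\ref{lem_frame}, every superset of $H$ is a quorum of every honest agent.
So if all honest agents hold the same value at the start of an iteration of Decision, they become firm on it and keep it.
The execution is therefore successful if the honest final votes are all equal,
where the condition on inputs follows from Lemma~\ref{lem_polar}(1).
Assume from now on that these votes are not all equal, in which case neither are the honest inputs.

\begin{claim}
\label{claim_intersect}
If $S_p$ and $S_q$ are quorums of honest agents $p$ and $q$, they share an honest agent.
\end{claim}
\begin{proof}
Otherwise, take the frame given by Lemma~\ref{lem_frame}.
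By Lemma~\ref{lem_polar}, after exchanging the roles of $p$ and $q$ if necessary,
$A\cup C\subseteq N_p(0)$ and $B\cup C\subseteq N_q(1)$.
Each $a\in A$ reports truthfully and has no edge to $C$ in $G_p$, so $C\subseteq N_a(0)$.
Likewise $C\subseteq N_j(1)$ for $j\in B$. Thus the vote is split.

The set $N_p(0)$ avoids $B$ and the set $N_q(1)$ avoids $A$, so both have size at most $\frac{2n}3+m$.
By Lemma~\ref{lem_audit}, either $p$ rejects $0$ or $q$ rejects $1$.
In the first case $|S_p\cap N_p(1)|>m$.
But $S_p$ avoids $B\subseteq S_q\cap H$, so $S_p\cap N_p(1)\subseteq J$, a contradiction.
The second case is symmetric.
\end{proof}

Consider an iteration with an honest king.
If an honest agent is firm on $1$, then by Claim~\ref{claim_intersect} the agents that did not send $1$ to the king
are not a quorum of the king, so the king sends $1$.
If an honest agent is firm on $0$, then some honest agent supports $0$.
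By Claim~\ref{claim_intersect} no honest agent supports $1$, so the king sends $0$.
Hence all honest agents end the iteration with the king's bit, and keep it.

Maximum matchings can be found in polynomial time, and the other complexity bounds are immediate from the description of the stages.
\end{proof}

\section{Polarization}
\label{section_polar}

Here we prove Lemma~\ref{lem_polar}.
The idea is to let values move in only one direction at a time,
so that an honest part of a frame can resist the other only with help from the faulty part.
Having given that help, the faulty part cannot withdraw it without creating a dispute.

\subsection{Algorithm}

There are $n$ phases, and agent $k$ is the king of phase $k$. A phase has four steps.
In each step all agents announce their values.
In each of the first three, the king then announces a threshold
$$\theta\in\Theta=\{0.52n,\ 0.55n,\ 0.58n,\ 0.61n,\ 0.64n\}.$$
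Each agent updates its value from what it received, by the following rules in order:
\begin{enumerate}
\item \emph{Reset.} Take $1$ if at least $\theta$ agents announced $1$, and take $0$ otherwise.
\item \emph{Keep$(0)$.} An agent with value $0$ changes to $1$ unless at least $\theta$ agents announced $0$.
\item \emph{Keep$(1)$.} An agent with value $1$ changes to $0$ unless at least $\theta$ agents announced $1$.
\item \emph{Majority.} Take $1$ if more than $n/2$ agents announced $1$, and take $0$ otherwise.
\end{enumerate}
The final vote is one more announcement, made after phase $n$.

In the first three steps, the \emph{count} of an agent is the number that the rule compares with $\theta$.
The king computes all $n$ counts from the reports.
It chooses $\theta$ so that at most $n/5$ of them lie in $[\theta-0.01n,\theta+0.01n]$.
This is possible because the five intervals are disjoint.

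\subsection{Correctness}

\begin{proof}[Proof of Lemma~\ref{lem_polar}]
Under each rule and each $\theta\in\Theta$, an agent that holds $b$ and receives more than $0.64n$ copies of $b$ keeps $b$.
Since $|H|>0.64n$, the first statement follows.

Fix a frame $A,B,C$ for $p,q$.
When speaking of $A\cup C$ we refer to the values announced to $p$,
and when speaking of $B\cup C$ to the values announced to $q$.
Since $A\cup C$ is independent in $G_p$, even its faulty members satisfy the following:
\begin{quote}
$(*)$ Each member of $A\cup C$ updates its value by the rule,
applied to a vector that agrees with the announced values on $A\cup C$ and to a threshold in $\Theta$.
If the king is in $A$, this is the king's threshold.
\end{quote}
The same holds with $B$ in place of $A$.
Each of $A\cup B$, $A\cup C$ and $B\cup C$ has more than $0.64n$ members.
So once one of them is unanimous, it keeps its value up to and including the final vote.

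\begin{claim}
\label{claim_gap}
In each of the first three steps of a phase with an honest king,
either all members of $A$ have counts above $\theta+m$, or all have counts below $\theta$.
The same holds for $B$.
\end{claim}
\begin{proof}
Every member of $A$ receives from $C$ the same values as $p$ does, and the members of $A\cup B$ are honest.
So the counts in $A$ differ by at most $|J|\le m$.
The king knows these counts and $|A|>n/5$, so one of them is at distance more than $0.01n\ge2m$ from $\theta$.
For $B$, use $q$ in place of $p$.
\end{proof}

Suppose the honest final votes are not all equal.
Then the values announced by $A\cup B$ are not unanimous in any step.
Otherwise they would be unanimous in the last Majority step, and all honest agents would adopt them.

Consider the phase of a king $k\in A\setminus\{n\}$.
By Claim~\ref{claim_gap}, after Reset each of $A$ and $B$ is unanimous, so $A$ holds some $b$ and $B$ holds $1-b$.
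In a Keep step one of the two sets is unaffected, and the other either stays or changes as a whole.
A change would make $A\cup B$ unanimous, so neither set changes.

In particular, in Keep$(b)$ the members of $A$ receive more than $\theta+m$ copies of $b$.
None come from $B$ and at most $m$ come from $J$.
So more than $\theta$ members of $A\cup C$ hold $b$, and by $(*)$ all of them keep it.
Keep$(1-b)$ does not affect holders of $b$.
Thus more than $n/2$ members of $A\cup C$ announce $b$ in the Majority step, and by $(*)$ all of $A\cup C$ adopts $b$.

In the same way, $B\cup C$ is unanimous after the phase of a king in $B\setminus\{n\}$.
Both sets remain unanimous in phase $n$ and in the final vote.
Their values differ, because $A\cup B$ is not unanimous.
\end{proof}

\section{Audit}
\label{section_audit}

Here we prove Lemma~\ref{lem_audit}.
An agent that sees about $2n/3$ agents on its side must decide whether they are almost all honest, or half of them are playing both sides.
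Each side therefore publishes about $n/4$ of its $id$s, even ones for side $0$ and odd ones for side $1$.
If one side is almost all honest, its opponents own only about $n/6$ $id$s of the required parity.
They must invent the rest, which causes $\Omega(\lambda)$ collisions.
So if the other side's list causes \emph{few} collisions, an agent should distrust \emph{its own} side.

The faulty agents could try to evade this test by causing collisions on purpose.
To prevent that, each side withholds a quarter of its eligible $id$s and uses them to check its own list.

\subsection{Algorithm}

Let $v_a$ be the final vote of agent $a$, and write $N_a=N_a(v_a)$.
Each agent tosses a private coin that shows heads with probability $3/4$.
\begin{enumerate}
\item If its coin shows heads and its $id$ is congruent to $v_a$ modulo $2$, agent $a$ sends its $id$ to all.
Otherwise it is \emph{silent}. Any message other than a single $id$ counts as silence.

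\item Let $Y_a$ be the set of $id$s of parity $v_a$ that $a$ received from members of $N_a$.
Agent $a$ sends $(N_a,Y_a)$ to all.

\item Every silent agent sends its $id$ to all.
For a set $T$ of agents and a set $Y$ of $id$s, let $h_a(T,Y)$ be the number of members of $T$
that were silent toward $a$ in round 1 and now sent $a$ an element of $Y$.

\item Agent $a$ sends to all the number of indices $j\in\{1,\dots,n\}$ at which it \emph{objects}.
\end{enumerate}
Agent $a$ objects at $j$ if $|N_a|\le\frac{2n}3+m$ and at least one of the following holds:
\begin{itemize}
\item[(O1)] $|Y_a|<0.24n$.
\item[(O2)] $h_a(N_a,Y_a)>3m$.
\item[(O3)] The pair $(N,Y)$ received from $j$ meets three conditions:
$Y$ consists of at least $0.24n$ $id$s of parity $1-v_a$;
at least $0.2n$ members of $N_a\setminus N$ were silent toward $a$;
and $h_a(N_a\setminus N,Y)\le70m$.
\end{itemize}
Agent $p$ rejects $b$ if $|N_p(b)|\le\frac{2n}3+m$ and the numbers it receives from $N_p(b)$ in round 4,
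each in $\{0,\dots,n\}$, sum to at least $n^2/20$.

\subsection{Conditioning}

Fix the adversary's random choices, and let $D$ be the set of agents corrupted by the end of Polarization.

\begin{claim}
\label{claim_typical}
With probability $1-e^{-\Omega(n)}$, the following hold for each parity and each $b$, up to an additive error of $n/1000$.
The number of members of $D$ with an $id$ of that parity is $|D|/2$.
The number of members of $P_b$ with that parity and heads is $3|P_b|/8$,
and the number with that parity and tails is $|P_b|/8$.
\end{claim}

\begin{proof}
Polarization does not use $id$s.
So the $id$s of $D$, in order of corruption, form an initial segment of a uniformly random ordering of the $id$ space.
By Equation~\ref{eq_tail} and a union bound over the length of the segment,
with probability $1-e^{-\Omega(n)}$ each parity occurs $|D|/2\pm n/4000$ times in it.
Given the execution of Polarization, the $id$s of $P_b$ are a uniform sample of the other $L-|D|$ $id$s.
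Since $|P_b|\le L-|D|$, the expected number of each parity in this sample is within $n/4000+1$ of $|P_b|/2$.
Now apply Equation~\ref{eq_tail} with $x=n/4000$, first to the sample and then to the coins.
\end{proof}

For the rest of this section we condition on the execution of Polarization, on the parity of every $id$ and on every coin,
and we assume the estimates of Claim~\ref{claim_typical}.
Call an agent \emph{hidden} if it was silent and is still uncorrupted at the end of round 2.
Up to that time, the $id$ of a hidden agent affects the execution only through its parity. Therefore:
\begin{quote}
$(**)$ Given all messages and corruptions through round 2, and the $id$s of all agents that are not hidden,
all assignments of remaining $id$s to the hidden agents that are injective and respect their parities are equally likely.
\end{quote}

\subsection{No False Rejection}

\begin{proof}[Proof of Lemma~\ref{lem_audit}(1)]
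We treat $b=0$; for $b=1$ exchange the parities. Let $H_0=H\cap P_0$.
If at most $m$ honest agents voted $1$, then
\begin{equation}
\label{eq_large}
|H_0|\ge n-f-m\ge\frac{2n}3-2m .
\end{equation}
Call a pair $(a,j)$ \emph{bad} if Equation~\ref{eq_large} holds, $a\in H_0$, and $a$ objects at $j$.

\begin{claim}
\label{claim_bad}
Each pair is bad with probability at most $e^{-m}$.
\end{claim}
\begin{proof}
For a bad pair we have $H_0\subseteq P_0\subseteq N_a$ and $|N_a|\le\frac{2n}3+m$.
So $N_a$ has at most $3m$ faulty members, and $\frac{2n}3-2m\le|P_0|\le\frac{2n}3+m$.

Condition (O1) fails, since the honest agents contribute at least
$\frac38|P_0|-\frac n{1000}-3m>0.24n$ distinct $id$s to $Y_a$.

To see that (O2) fails, consider the agents counted by $h_a(N_a,Y_a)$.
Charge a faulty one to itself.
Charge an honest one to a member of $N_a$ that sent its $id$ to $a$ in round 1; that member is faulty and was not silent.
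No agent is charged twice, so $h_a(N_a,Y_a)\le3m$.

It remains to bound the probability of (O3). Condition as in $(**)$, which fixes the pair $(N,Y)$ received from $j$.
We may assume that the above bounds on $|P_0|$ and the first two conditions of (O3) hold,
and that at most $3m$ members of $N_a$ have been corrupted so far.
Let $U$ be the set of hidden members of $P_0$ with odd $id$s, and condition also on all $id$s outside $U$.
The number of odd $id$s held outside $U$ is at most
$$\frac{n-|P_0|}{2}+\frac{3n}{1000}+3m<0.18n .$$
So $Y$ contains at least $0.06n$ of the odd $id$s available to $U$, of which there are at most $0.6L$.

Among the silent members of $N_a\setminus N$, at most $3m$ have been corrupted.
The others are in $P_0$, and at most $\frac18|P_0|+\frac n{1000}<0.09n$ of them have even $id$s.
Hence $|U\setminus N|\ge0.1n$.
By $(**)$, the number $X$ of members of $U\setminus N$ whose $id$ is in $Y$ is hypergeometric, with mean at least
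$$0.1n\cdot\frac{0.06n}{0.6L}=\frac{\lambda}{100}=150m .$$
If the pair is bad, then at most $3m$ of these $X$ agents are faulty and (O3) holds, so $X\le73m$.
By Equation~\ref{eq_tail}, this has probability at most $e^{-m}$.
\end{proof}

By Markov's inequality, with probability at least $1-100e^{-m}$ there are at most $n^2/100$ bad pairs.
Suppose this is so and Equation~\ref{eq_large} holds.
If $p$ is honest and $|N_p(0)|\le\frac{2n}3+m$, then $N_p(0)$ consists of $H_0$ and at most $3m$ other agents.
The numbers they send to $p$ sum to at most $n^2/100+3mn<n^2/20$, so $p$ does not reject $0$.
\end{proof}

\subsection{Detecting a Split Vote}

\begin{proof}[Proof of Lemma~\ref{lem_audit}(2)]
Whether the vote is split is determined by the execution of Polarization.
Suppose it is, and fix $A,B,C$ as in Definition~\ref{def_split}.
The members of $C$ sent different votes to different agents, so $C\subseteq D$.
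Hence at most $f-|C|\le2m$ agents outside $C$ are ever corrupted,
and both $|P_0|$ and $|P_1|$ lie between $\frac n3-m$ and $\frac n3+2m$.

Call $(a,j)\in A\times B$ \emph{quiet} if both agents are honest and neither objects at the other.

\begin{claim}
\label{claim_quiet}
Each pair in $A\times B$ is quiet with probability at most $e^{-m}$.
\end{claim}
\begin{proof}
Let $U_b$ be the set of hidden members of $P_b$ with odd $id$s,
and let $X_b$ be the number of them whose $id$ is in $Y_j$.
We first show that a quiet pair satisfies
\begin{equation}
\label{eq_skew}
X_1\le5m\qquad\text{and}\qquad X_0>68m .
\end{equation}
The set $N_a$ avoids $P_1$ and the set $N_j$ avoids $P_0$, so both have size at most $\frac{2n}3+m$.
Thus (O1) and (O2) fail for $j$. This gives $|Y_j|\ge0.24n$ and $X_1\le h_j(N_j,Y_j)+2m\le5m$.

The set $T=N_a\setminus N_j$ contains $P_0$ and avoids $P_1\cup C$.
At least $\frac58|P_0|-\frac n{1000}-2m>0.2n$ of its members were silent toward $a$.
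So the first two conditions of (O3) hold for $a$ at $j$, and the third must fail: $h_a(T,Y_j)>70m$.
At most $2m$ members of $T$ are faulty, and each honest agent counted here lies in $U_0$.
Hence $X_0>68m$.

We now show that Equation~\ref{eq_skew} is unlikely, because the adversary cannot tell the $id$s of $U_0$ from those of $U_1$.
By Claim~\ref{claim_typical},
$$|U_0|\le\frac{|P_0|}2+\frac{2n}{1000}\le0.17n,
\qquad
|U_1|\ge\frac{|P_1|}8-\frac n{1000}-2m\ge0.04n .$$
Condition as in $(**)$, assuming that $j$ is still uncorrupted, and also on the \emph{set} of $id$s held by $U_0\cup U_1$.
This fixes $Y_j$ and $z=X_0+X_1$, and we may assume $z>68m$.
The holders of these $z$ $id$s form a uniformly random $z$-subset of $U_0\cup U_1$.
So $X_1$ is hypergeometric with mean at least $\frac4{21}z>12m$.
By Equation~\ref{eq_tail}, $\Pr[X_1\le5m]\le e^{-m}$.
\end{proof}

With probability at least $1-100e^{-m}$ there are at most $n^2/100$ quiet pairs.
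At least $(\frac n3-3m)^2>0.11n^2$ pairs in $A\times B$ consist of two honest agents.
So the honest members of $A\cup B$ make at least $n^2/10$ objections,
and for some $b$ those who voted $b$ make at least $n^2/20$.
These agents belong to $N_p(b)$ for every honest $p$, so $p$ rejects $b$ whenever $|N_p(b)|\le\frac{2n}3+m$.

The total probability of the events excluded in this section is at most $300e^{-m}+e^{-\Omega(n)}$.
Since $m=\lambda/15000$ and $\lambda\le n$, this completes the proof of Lemma~\ref{lem_audit}.
\end{proof}

\section{Threshold Bounds}
\label{section_bounds}

Here we show that Theorem~\ref{thm_main} is tight up to its constants.
We run the duplication attack of \cite{FLM}, and pay for each $id$ collision with two more corruptions.
The adversary cannot see which honest agents would suffer a collision, so it chooses the places of the collisions in advance.

\subsection{Duplication}

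Partition the agents into $V_0,V_1,V_2$, with sizes that differ by at most one.
Arrange six blocks $W_0,\dots,W_5$ in a cycle, where $W_i$ is a copy of $V_{i\bmod 3}$.
Each copy of an agent runs that agent's algorithm.
It exchanges the messages intended for agent $j$ with the unique copy of $j$ in its own block or an adjacent one.
Copies in $W_0\cup W_1$ have input $0$, and all other copies have input $1$.

A \emph{deal} assigns $id$s to the copies so that they are distinct within each block.
Let $Z_i$ be the number of $id$s that occur in both $W_i$ and $W_{i+1}$.
Let $H_i$ be the set of copies in $W_i\cup W_{i+1}$ that do not hold such an $id$.
We identify $H_i$ with the corresponding set of real agents.

\begin{definition}[Simulable]
A distribution on deals is \emph{simulable} if, for each $i\in\{0,1,2\}$, it can be generated as follows.
First $H_i$ is drawn, independently of the real $id$s.
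The copies in $H_i$ receive their real $id$s.
The $id$s of all other copies are drawn using only the real $id$s of the agents outside $H_i$ and independent randomness.
\end{definition}

\begin{lemma}
\label{lem_hexagon}
For every simulable distribution and every integer $z\ge0$,
the error of any algorithm against $f\ge\lceil n/3\rceil+2z$ faults is at least $\frac13\Pr[Z_0,Z_1,Z_2\le z]$.
\end{lemma}

\begin{proof}
If $f\ge n/2$, give input $0$ to $\lfloor n/2\rfloor$ agents and input $1$ to the rest, and let everyone follow the algorithm.
Either group, or neither, may be faulty, and no outcome is successful in all three cases.
So the error is at least $\frac13$. Assume therefore that $f<n/2$, which gives $2z<n/6\le\lfloor n/3\rfloor$.

For $i\in\{0,1,2\}$, adversary $i$ draws $H_i$.
If $n-|H_i|\le f$, it corrupts the agents outside $H_i$, draws the rest of the deal, and simulates all copies outside $H_i$.
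The honest agents then behave exactly as $H_i$ does in the cycle.
Since $n-|H_i|\le\lceil n/3\rceil+2Z_i$, this happens whenever $Z_i\le z$.

If $Z_0,Z_1,Z_2\le z$, there are copies $u\in W_1\cap H_0\cap H_1$ and $w\in W_2\cap H_1\cap H_2$.
Success for $H_0$ requires $u$ to output $0$, success for $H_2$ requires $w$ to output $1$,
and success for $H_1$ requires them to agree.
So the failure probabilities against the three adversaries sum to at least $\Pr[Z_0,Z_1,Z_2\le z]$.
\end{proof}

\subsection{General ID Space}

\begin{theorem}
\label{thm_bounds}
For all $L\ge n$, every algorithm for Byzantine Agreement has:
\begin{enumerate}
\item Error at least $\frac1{12}$ against $f\ge\lceil n/3\rceil+2\lfloor\lambda\rfloor$ faults.
\item Error at least $\frac13e^{-3\lambda}$ against $f\ge n/3$ faults.
\end{enumerate}
\end{theorem}

\begin{proof}
Give each block an independent, uniformly random injection into the $id$ space.
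To see that this is simulable, first draw the partial matching that pairs the copies with equal $id$s in $W_i$ and $W_{i+1}$.
It determines $H_i$.
Given the matching, the matched pairs and the unmatched copies must receive distinct, uniformly random $id$s.
So give each unmatched copy its real $id$, and each pair the real $id$ of its member in $W_i$.
Draw the other four blocks afresh.

We have $\mathbb E[Z_i]=|W_i||W_{i+1}|/L\le\lambda/4$.
By Markov's inequality, $\Pr[Z_i>\lfloor\lambda\rfloor]\le\frac14$.
Lemma~\ref{lem_hexagon} with $z=\lfloor\lambda\rfloor$ gives the first statement.

For the second, condition on the $id$s of $W_0,\dots,W_i$. Then $Z_i=0$ with probability
$$\prod_{t=0}^{|W_{i+1}|-1}\left(1-\frac{|W_i|}{L-t}\right)\ge\exp\left(-\frac{4|W_i||W_{i+1}|}{L}\right)\ge e^{-\lambda}.$$
Here we used $L-t\ge L/2$, the bound $L-t\ge n-|W_{i+1}|+1\ge2|W_i|$, and $1-x\ge e^{-2x}$ for $0\le x\le\frac12$.
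Now apply Lemma~\ref{lem_hexagon} with $z=0$.
\end{proof}

Combining Theorems~\ref{thm_main} and~\ref{thm_bounds} gives the threshold.

\begin{corollary}
In the model of Section~\ref{section_model}, when $n^2/L$ exceeds an absolute constant,
the largest number of faults that can be tolerated with error below $\frac1{12}$ is $\frac n3+\Theta(\frac{n^2}L)$.
As $n\to\infty$, agreement against $\lceil n/3\rceil$ faults with error $o(1)$ is possible if and only if $L=o(n^2)$.
\end{corollary}

\subsection{Minimal ID Space}

\begin{theorem}
\label{thm_perm}
Fix $\delta>0$, and let $L=n$ be a multiple of $15$.
Every algorithm has error at least $\frac13-o(1)$ against $f\ge(\frac7{15}+\delta)n$ faults.
\end{theorem}

\begin{proof}
Choose uniformly among the deals in which every $id$ occurs in exactly two blocks.
This distribution is invariant under renaming the $id$s, and under randomly rearranging the $id$s within $H_i$.
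To simulate it, draw a deal and take its set $H_i$.
Since $L=n$, the real $id$s outside $H_i$ determine the set $R$ of real $id$s inside it.
Rename the $id$s of the deal by a permutation chosen uniformly among those that map the $id$s of $H_i$ onto $R$.
As $R$ is a uniformly random set, this permutation is uniform and independent of the deal.
Giving the members of $H_i$ their real $id$s is then a uniformly random rearrangement within $H_i$.

The pairs of blocks containing the $n$ $id$s are distributed as $n$ independent uniform choices among the $15$ pairs,
conditioned on each block receiving $n/3$ $id$s.
The condition holds if every pair is chosen $n/15$ times.
That is the most likely vector of counts, so the condition has probability at least $(n+1)^{-15}$.
By Equation~\ref{eq_tail},
$$\Pr\left[Z_i>\left(\tfrac1{15}+\tfrac\delta2\right)n\right]\le2(n+1)^{15}e^{-\delta^2n/2}=o(1).$$
Apply Lemma~\ref{lem_hexagon} with $z=\lfloor(\frac1{15}+\frac\delta2)n\rfloor$.
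\end{proof}

\section{Conclusions and Future Work}
\label{section_discussion}

The risk of an $id$ collision, used in \cite{BSW} to deter a rational cheater, also restricts a Byzantine coalition.
With distinct, private and random $id$s, the number of tolerable faults beyond $n/3$ is proportional to $n^2/L$,
the order of the number of collisions that duplicating the network would cause.

Several questions remain open:
\begin{enumerate}
\item The constants in our two bounds are far apart.
For $L=n$ and large $n$, the best fraction lies between $\frac13+10^{-5}$ and $\frac7{15}$. Is $\frac7{15}$ the true value?

\item The Audit reveals every $id$, so our guarantee covers one agreement.
Can one assignment of $id$s support polynomially many agreements with the same resilience?
This would be a step toward secure computation and mediators beyond $n/3$ faults without Solution Preference.

\item We assumed public addresses and a known $n$.
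Does the result survive when agents know only their local ports, or only a lower bound on $n$ as in \cite{BSW}?

\item Our algorithm takes $O(n)$ rounds, of which only four involve the $id$s.
How far can randomization shorten the other two stages?
\end{enumerate}

\begin{thebibliography}{99}
\small

\bibitem{ADH} I.~Abraham, D.~Dolev, and J.~Y. Halpern.
Distributed protocols for leader election: A game-theoretic perspective. In \emph{DISC}, 2013.

\bibitem{AGLS} Y.~Afek, Y.~Ginzberg, S.~Landau~Feibish, and M.~Sulamy.
Distributed computing building blocks for rational agents. In \emph{PODC}, 2014.

\bibitem{ARS} Y.~Afek, S.~Rafaeli, and M.~Sulamy.
Cheating by duplication: Equilibrium requires global knowledge. arXiv:1711.04728, 2017.

\bibitem{BSW} D.~Bank, M.~Sulamy, and E.~Waserman.
Reaching distributed equilibrium with limited ID space. arXiv:1804.06197, 2018.

\bibitem{BH} Z.~Beerliov\'a-Trub\'iniov\'a and M.~Hirt.
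Efficient multi-party computation with dispute control. In \emph{TCC}, 2006.

\bibitem{BGP} P.~Berman, J.~A. Garay, and K.~J. Perry.
Towards optimal distributed consensus. In \emph{FOCS}, 1989.

\bibitem{DDFN} I.~Damg{\aa}rd, Y.~Desmedt, M.~Fitzi, and J.~B. Nielsen.
Secure protocols with asymmetric trust. In \emph{ASIACRYPT}, 2007.

\bibitem{homonyms} C.~Delporte-Gallet, H.~Fauconnier, R.~Guerraoui, A.-M. Kermarrec, E.~Ruppert, and H.~Tran-The.
Byzantine agreement with homonyms. In \emph{PODC}, 2011.

\bibitem{Douceur} J.~R. Douceur. The Sybil attack. In \emph{IPTPS}, 2002.

\bibitem{FLM} M.~J. Fischer, N.~A. Lynch, and M.~Merritt.
Easy impossibility proofs for distributed consensus problems. \emph{Distributed Computing}, 1(1):26--39, 1986.

\bibitem{FGM} M.~Fitzi, N.~Gisin, and U.~Maurer.
Quantum solution to the Byzantine agreement problem. \emph{Physical Review Letters}, 87:217901, 2001.

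\bibitem{FGMR} M.~Fitzi, N.~Gisin, U.~Maurer, and O.~von Rotz.
Unconditional Byzantine agreement and multi-party computation secure against dishonest minorities from scratch.
In \emph{EUROCRYPT}, 2002.

\bibitem{FM} M.~Fitzi and U.~Maurer.
From partial consistency to global broadcast. In \emph{STOC}, 2000.

\bibitem{FWW} M.~Fitzi, S.~Wolf, and J.~Wullschleger.
Pseudo-signatures, broadcast, and multi-party computation from correlated randomness. In \emph{CRYPTO}, 2004.

\bibitem{GY} R.~L. Graham and A.~C. Yao.
On the improbability of reaching Byzantine agreements. In \emph{STOC}, 1989.

\bibitem{Hoeffding} W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{JMS} A.~Jaffe, T.~Moscibroda, and S.~Sen.
On the price of equivocation in Byzantine agreement. In \emph{PODC}, 2012.

\bibitem{Lamport} L.~Lamport.
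Constructing digital signatures from a one way function. Technical Report CSL-98, SRI International, 1979.

\bibitem{NPSW} V.~Narayanan, V.~M. Prabhakaran, N.~Sangwan, and S.~Watanabe.
Complete characterization of broadcast and pseudo-signatures from correlations. In \emph{EUROCRYPT}, 2023.

\bibitem{PSL} M.~Pease, R.~Shostak, and L.~Lamport.
Reaching agreement in the presence of faults. \emph{Journal of the ACM}, 27(2):228--234, 1980.

\bibitem{PW} B.~Pfitzmann and M.~Waidner.
Unconditional Byzantine agreement for any number of faulty processors. In \emph{STACS}, 1992.

\end{thebibliography}

\end{document}
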